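# A short proof of the rate-optimality of a wavelet test in mixed-effects FANOVA models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Abramovich and Angelini (2006) that their non-adaptive wavelet thresholding test for a global trend in the mixed-effects FANOVA model attains the minimax rate. The setting is theirs: the alternatives lie in a known Besov ball with $sp>1$ (and $s>1/4$ if $p\ge2$), and the random effects have a known distribution, with variances uniformly bounded relative to the noise variance. We show that the test statistic under an alternative is stochastically larger than its null version plus a constant and a linear form in the noise. Chebyshev's inequality then gives the power. Neither the moments nor the limit law of the thresholded statistic under the alternative are needed.

*MSC:* Primary 62G10; Secondary 62G20

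*Keywords:* Besov spaces; Functional analysis of variance; Minimax testing; Stochastic ordering; Wavelet thresholding

## 1. Introduction

In many experiments the response of each subject is a curve, and one asks whether the curves share a trend that noise and variation between subjects cannot explain. Functional analysis of variance (FANOVA) provides models for this question (see Ramsay and Silverman, 1997). When the trend is only assumed to be smooth, a test is judged by the size of the smallest trend that it detects reliably.

This minimax point of view goes back to Ingster (1982). For a signal in white noise, the optimal rates over Besov balls were found by Ingster (1993) and Lepski and Spokoiny (1999), and Spokoiny (1996) attained them by summing the squares of thresholded wavelet coefficients. Abramovich et al. (2004) carried his test over to fixed-effects FANOVA. Abramovich and Angelini (2006) added random effects, and their Theorem 1 shows that a suitably modified test keeps the white-noise rate.

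The main work in their proof is to control the thresholded statistic under the alternative. Its mean is bounded from below using Lemma 4.4 of Spokoiny (1996). Its variance is bounded from above by adapting his Lemma 4.5, counting the large coefficients and summing exponential remainders. A normal approximation under the alternative then gives the power. Later analyses of related statistics also work with moments under the alternative (e.g., Collier et al., 2017; Liu et al., 2021; Knight and Chhor, 2026). Baraud (2002) obtained non-asymptotic rates in Gaussian noise, but for different tests.

In this paper we prove the same theorem, for the same test, without any of these steps. Let $h(x)=x^2\mathbf 1\{|x|>\lambda\}$, and consider a coefficient $u$ observed with noise $\zeta$. Since $x^2-\lambda^2\le h(x)\le x^2$,

$$
h(u+\zeta)\ \ge\ h(\zeta)+(u^2-\lambda^2)+2u\zeta .
$$

We use this when $|u|>\lambda$. When $|u|\le\lambda$ we replace $u$ by zero, which can only decrease the power. The signal then enters through a constant and a linear form, and the threshold acts on pure noise alone.

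The monotonicity behind the second step is the one-dimensional case of the inequality of Anderson (1955), a familiar tool for bounding power (for a recent use, see Wang, 2026). Our bound on the energy below the thresholds follows Spokoiny (1996) and Abramovich and Angelini (2006). The contribution here is the comparison obtained by combining the two steps above, which we have not found in earlier work.

Section 2 describes the model and the hypotheses. Section 3 defines the test and states the theorem, and Section 4 contains some final comments. The proof is in the appendix. It also covers the known lower bound, which Abramovich and Angelini (2006) quote from the literature.

## 2. The testing problem in mixed-effects FANOVA

### 2.1. The model and the null hypothesis

One observes

$$
dY_{i,l}(t)=m_i(t)\,dt+V_l(t)\,dt+\varepsilon\,dW_{i,l}(t),\qquad i=1,\dots,r,\quad l=1,\dots,m,\quad t\in[0,1].
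$$

The $m_i$ are fixed effects, the $V_l$ are independent copies of a centered random effect, and the $W_{i,l}$ are independent standard Wiener processes, independent of the $V_l$. Write $r^{-1}\sum_i m_i(t)=m_0+\mu(t)$, where $m_0$ is a constant and the global trend $\mu$ has integral zero. Averaging over $i$ and $l$ gives

$$
d\bar Y(t)=(m_0+\mu(t))\,dt+\bar V(t)\,dt+\eta\,dW(t),\qquad \eta=\varepsilon/\sqrt{rm},\tag{1}
$$

where $W$ is a standard Wiener process. We test $\mathrm H_0:\mu\equiv0$ from the data (1), as $\eta\to0$.

### 2.2. The alternatives

Fix $M>0$, $1\le p,q\le\infty$ and $s$ such that

$$
sp>1,\qquad\text{and}\qquad s>1/4\ \text{ if }p\ge2.\tag{2}
$$

Put

$$
p'=\min(p,2),\qquad s'=s+\frac12-\frac1{p'},\qquad s''=s+\frac14-\frac1{2p'} .
$$

By (2), $s''>1/4$ in all cases, and $s'>1/2$ when $p<2$.

Let $\{1\}\cup\{\psi_{jk}:j\ge0,\ 0\le k<2^j\}$ be an orthonormal periodic wavelet basis of $L_2[0,1]$ of regularity $v>s$, and let $\mu_{jk}=\int\mu\psi_{jk}$. As usual, the Besov ball $B^s_{p,q}(M)$ is described by the coefficients: the sequence $2^{j(s+1/2-1/p)}\|\mu_{j\cdot}\|_{\ell_p}$, $j\ge0$, has $\ell_q$-norm at most $M$ (see Meyer, 1992). An equivalent norm would change only the constants below. The alternative is

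$$
\mathrm H_1:\ \mu\in\mathscr F(\rho)=\Big\{\mu\in B^s_{p,q}(M):\ \int\mu=0,\ \|\mu\|_2\ge\rho\Big\}.
$$

Every $\mu$ in the ball satisfies

$$
\sum_k|\mu_{jk}|^{p'}\le M^{p'}2^{-js'p'},\qquad j\ge0.\tag{3}
$$

This is immediate for $p\le2$ and follows from Hölder's inequality for $p>2$.

### 2.3. The random effects

The wavelet coefficients of the $V_l$ are independent. Each coefficient at level $j\ge0$ is $\mathrm N(0,\tau_j^2)$ with probability $\pi_j$ and zero otherwise. The scaling coefficients are not used by the test, and their distribution does not depend on $\mu$. Let $\kappa_j^2=\tau_j^2/(m\eta^2)$, and assume that for some constant $K$

$$
1+\kappa_j^2\le K\qquad\text{for all }j\text{ and }\eta.\tag{4}
$$

Abramovich and Angelini (2006) write this assumption as $\limsup_j\kappa_j^2\le C$ and treat the $\kappa_j$ as constants when $\eta\to0$, which amounts to (4). The uniformity in $\eta$ cannot simply be dropped: if $\pi_0=1$ and $\tau_0>0$ and $m$ are fixed, no test detects a vanishing multiple of $\psi_{00}$.

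The standardized empirical coefficients are

$$
X_{jk}=\eta^{-1}\int_0^1\psi_{jk}\,d\bar Y=u_{jk}+\zeta_{jk},\qquad u_{jk}=\mu_{jk}/\eta,\tag{5}
$$

with independent $\zeta_{jk}$. If $L_{jk}$ of the $m$ random effects have a non-zero coefficient at $(j,k)$, then, conditionally on $L_{jk}$,

$$
\zeta_{jk}\sim\mathrm N(0,w_{jk}^2),\qquad w_{jk}^2=1+\kappa_j^2L_{jk}/m\in[1,1+\kappa_j^2].\tag{6}
$$

We shall need nothing else about the random effects.

## 3. Main result

### 3.1. Rates of testing

The two error probabilities of a test $\phi$ are

$$
\alpha(\phi)=P_0(\phi=1),\qquad \beta(\phi,\rho)=\sup_{\mu\in\mathscr F(\rho)}P_\mu(\phi=0).
$$

A test of asymptotic level $\alpha$ *attains the rate* $\rho(\eta)$ if for every $\beta>0$ there is a constant $c$ with $\beta(\phi,c\rho(\eta))\le\beta+o(1)$. This rate is *minimax* if, in addition, $\inf_\phi[\alpha(\phi)+\beta(\phi,\rho'(\eta))]\to1$ whenever $\rho'(\eta)=o(\rho(\eta))$.

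### 3.2. The test and its optimality

Let

$$
J_\eta=\lfloor\log_2\eta^{-2}\rfloor,\qquad J=\Big\lfloor\frac{2}{4s''+1}\log_2(M\eta^{-2})\Big\rfloor.\tag{7}
$$

Since $s''>1/4$, we have $1\le J<J_\eta$ for small $\eta$. Define the thresholds

$$
\lambda_j=\begin{cases}0,& j<J,\\[2pt] 4\sqrt{(1+\kappa_j^2)(j-J+8)\ln2},& J\le j<J_\eta,\\[2pt] \infty,& j\ge J_\eta,\end{cases}\tag{8}
$$

and put

$$
h_j(x)=x^2\mathbf 1\{|x|>\lambda_j\},\qquad H(X)=\sum_{j,k}h_j(X_{jk}).
$$

The sum is finite, because $h_j\equiv0$ for $j\ge J_\eta$. Let $b=\mathbb EH(\zeta)$ and $\sigma^2=\operatorname{Var}H(\zeta)$ be its null mean and variance, and let $z=z_{1-\alpha}$ be the $(1-\alpha)$-quantile of $\mathrm N(0,1)$. The test is

$$
\phi^*=\mathbf 1\{H(X)>b+z\sigma\}.\tag{9}
$$

This is exactly the test (24) of Abramovich and Angelini (2006). In their notation, $J_\theta=J$, $T(J_\theta)+Q(J_\theta)=\eta^2(H(X)-b)$ and $v_0^2(J_\theta)+\omega_0^2(J_\theta)=\eta^4\sigma^2$.

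**Theorem 1.** *Consider the model of Section 2, with known parameters satisfying* (2) *and* (4). *Fix $\alpha\in(0,1)$ and let*

$$
\rho(\eta)=\eta^{4s''/(4s''+1)}.
$$

(a) *$\alpha(\phi^*)\to\alpha$ as $\eta\to0$.*

(b) *There are positive constants $c_0$, $C$ and $\eta_0$, depending only on $s,p,M,K$ and $\alpha$, such that*

$$
\beta(\phi^*,c\rho(\eta))\le C/c^2\qquad\text{for all }c\ge c_0,\ \eta\le\eta_0.
$$

(c) *If $\rho'(\eta)=o(\rho(\eta))$, then $\inf_\phi[\alpha(\phi)+\beta(\phi,\rho'(\eta))]\to1$.*

*Thus $\phi^*$ attains the rate $\rho(\eta)$, and this rate is minimax.*

Parts (a) and (b) are what Abramovich and Angelini (2006) prove, with the Type II error made explicit in $c$. Part (c) is the lower bound that they take from Ingster (1993) and Lepski and Spokoiny (1999).

**Remark 1.** For $p\ge2$ one may set $\lambda_j=\infty$ for all $j\ge J$, and the proof is unchanged. This gives the truncated test in Remark 1 of Abramovich and Angelini (2006).

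## 4. Concluding remarks

The proof uses little about the form of $h_j$. It needs only that $h_j$ is a non-decreasing function of $|x|$ lying between $(x^2-\lambda_j^2)_+$ and $x^2\mathbf 1\{|x|>\lambda_j\}$. Theorem 1 therefore holds for all such functions, with $b$ and $\sigma$ recomputed.

The step that discards small coefficients uses the unimodality of the noise. Symmetry alone is not enough, even for the comparison of means, contrary to a passing statement in the proof of Lemma 1 of Abramovich and Angelini (2006). For $\lambda=1$, $u=0.2$ and $\zeta=\pm1.1$ with equal probabilities, $\mathbb Eh(u+\zeta)=0.845<1.21=\mathbb Eh(\zeta)$. Their theorem is unaffected, since the mixtures (6) are unimodal. We have not considered their adaptive test or the effect of estimating $\pi_j$ and $\tau_j$.

## Appendix

**Proof of Theorem 1.** Throughout, $\eta$ is sufficiently small. The letter $C$ and the relation $\asymp$ involve constants that depend only on $s,p,M,K$ and $\alpha$. Put $D=2^J$. By (7),

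$$
\eta^{-1}\asymp D^{s''+1/4}=D^{s'+1/(2p')},\qquad \rho(\eta)/\eta\asymp D^{1/4}.\tag{10}
$$

For a given $\mu$, let

$$
N=\sum_{j,k}u_{jk}^2=\|\mu\|_2^2/\eta^2,\qquad R=\sum_{j,k}\min(u_{jk}^2,\lambda_j^2),\qquad S=\{(j,k):|u_{jk}|>\lambda_j\}.
$$

Write $U\succeq U'$ if $P(U\le t)\le P(U'\le t)$ for all $t$. We use three lemmas, which are proved at the end of the appendix.

**Lemma 1.** $\displaystyle H(u+\zeta)\ \succeq\ H(\zeta)+N-R+2\sum_{(j,k)\in S}u_{jk}\zeta_{jk}.$

**Lemma 2.** *$D\le\sigma^2\le CD$ and $\sum_{j,k}\mathbb Eh_j(\zeta_{jk})^3\le CD$.*

**Lemma 3.** *$R\le C\sqrt D$ for all $\mu\in B^s_{p,q}(M)$.*

(a) Lyapunov's theorem states that a standardized sum of independent variables tends to $\mathrm N(0,1)$ if the sum of their third absolute central moments is $o(\sigma^3)$, where $\sigma^2$ is the variance of the sum. For $H(\zeta)$, Lemma 2 bounds these moments in total by $CD$, while $\sigma^3\ge D^{3/2}$ and $D\to\infty$. Hence $\alpha(\phi^*)\to\alpha$.

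(b) The variable $G=H(\zeta)-b+2\sum_Su_{jk}\zeta_{jk}$ has mean zero. Since $H$ is even and $\zeta$ is symmetric, $H(\zeta)$ is uncorrelated with the linear form, so $\mathbb EG^2\le\sigma^2+4KN$. By Lemma 1,

$$
P_\mu(\phi^*=0)\le P(G\le z\sigma+R-N).
$$

Let $\mu\in\mathscr F(c\rho(\eta))$. Then $N\ge c^2\sqrt D/C$ by (10), whereas $z\sigma+R\le C\sqrt D$ by Lemmas 2 and 3. So there is $c_0\ge1$ such that $z\sigma+R\le N/2$ whenever $c\ge c_0$. Chebyshev's inequality gives

$$
P_\mu(\phi^*=0)\le P(G\le-N/2)\le\frac{4\sigma^2}{N^2}+\frac{16K}{N}\le\frac C{c^2}.
$$

(c) We use the standard second-moment method of Ingster (1993). Put $\delta=\rho'(\eta)/(\eta D^{1/4})$, which tends to zero by (10). Split the $D$ positions at level $J$ into $n$ equal blocks, where $n=D$ if $p\ge2$ and $n=2^{\lceil J/2\rceil}$ if $p<2$. Independently in each block, choose a position and a sign uniformly at random, and set $u_{Jk}=\pm A$ there, with $A=\delta D^{1/4}n^{-1/2}\le\delta$. All other coefficients are zero.

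The resulting $\mu$ has $\|\mu\|_2=\rho'(\eta)$. Its Besov norm is

$$
\eta A\,n^{1/p}D^{s+1/2-1/p}\le2\delta\eta D^{s''+1/4}\le C\delta .
$$

Hence $\mu\in\mathscr F(\rho'(\eta))$ for small $\eta$.

Condition on $\bar V$, so that only the white noise remains. Let $\Lambda$ be the likelihood ratio of the mixture over $u$ to the null, and let $\tilde u$ be an independent copy of $u$. Since $\cosh x-1\le x^2$ for $|x|\le1$,

$$
\mathbb E_0\Lambda^2=\mathbb E\,e^{\langle u,\tilde u\rangle}=\Big(1+\frac nD(\cosh A^2-1)\Big)^n\le e^{n^2A^4/D}=e^{\delta^4}.
$$

For any test, the Type I error plus the average Type II error is therefore

$$
1+\mathbb E_0[(1-\phi)(\Lambda-1)]\ \ge\ 1-(e^{\delta^4}-1)^{1/2}.
$$

Averaging over $\bar V$ gives the same bound for $\alpha(\phi)+\beta(\phi,\rho'(\eta))$. The bound tends to one, and the test $\phi\equiv0$ has total error one. □

**Proof of Lemma 1.** Consider one coordinate and drop the indices. If $|u|>\lambda$, then $x^2-\lambda^2\le h(x)\le x^2$ gives

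$$
h(u+\zeta)\ge(u+\zeta)^2-\lambda^2\ge h(\zeta)+(u^2-\lambda^2)+2u\zeta .
$$

Suppose that $|u|\le\lambda$. Among intervals of a given length, a centered normal law gives the most mass to the one centered at zero. By (6), the same is true of the law of $\zeta$, that is, $|u+\zeta|\succeq|\zeta|$. As $h$ is non-decreasing in $|x|$, it follows that $h(u+\zeta)\succeq h(\zeta)$.

The coordinates are independent, so these comparisons can be added: replace one summand at a time, conditioning on the others. Finally, $\sum_S(u_{jk}^2-\lambda_j^2)=N-R$. □

**Proof of Lemma 2.** By (6), $\operatorname{Var}(\zeta_{jk}^2)\ge\mathbb E\operatorname{Var}(\zeta_{jk}^2\mid L_{jk})\ge2$. The $D-1$ coordinates with $j<J$ thus give $\sigma^2\ge2(D-1)\ge D$.

For $j\ge J$, the Gaussian tail bound and (8) give

$$
P(|\zeta_{jk}|>\lambda_j)\le2e^{-\lambda_j^2/(2(1+\kappa_j^2))}\le2^{-8(j-J)}.
$$

Each moment of $\zeta_{jk}$ is bounded in terms of $K$. Hence, for $\ell=2,3$, the Cauchy–Schwarz inequality yields

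$$
\sum_{j,k}\mathbb Eh_j(\zeta_{jk})^\ell\le\sum_{j,k}\big(\mathbb E\zeta_{jk}^{4\ell}\;P(|\zeta_{jk}|>\lambda_j)\big)^{1/2}\le C\sum_{j\ge0}2^{j-4(j-J)_+}\le CD.
$$

The case $\ell=2$ is the upper bound on $\sigma^2$. □

**Proof of Lemma 3.** Let $y_{jk}=\min(|u_{jk}|,\lambda_j)$, which vanishes for $j<J$. We claim that

$$
y_{jk}^2\le C(j-J+8)\,|u_{jk}|^{p'},\qquad j\ge J.
$$

This is trivial if $p'=2$. If $p<2$, then $y_{jk}^2\le y_{jk}^{2-p}|u_{jk}|^p$, so it suffices to show that $y_{jk}\le C(j-J+8)$. For $j<J_\eta$ this holds by (4) and (8). For $j\ge J_\eta$, (3) and $s'>1/2$ give $|u_{jk}|\le M\eta^{-1}2^{-J_\eta/2}\le\sqrt2M$.

Summing the claim and using (3) and (10),

$$
R\le C\eta^{-p'}\sum_{j\ge J}(j-J+8)\,2^{-js'p'}\le C\big(\eta^{-1}D^{-s'}\big)^{p'}\le C\sqrt D.\qquad\square
$$
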